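# Sharp exponents in the Hessian error bound for symmetric rank-one methods with modified secant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the symmetric rank-one (SR1) method with a modified secant condition and denominator safeguard $c_1\in(0,1)$, Narushima bounded the Hessian error after one window of $m$ uniformly independent steps. The bound amplifies the errors in the secant data by a factor exponential in $m$. We study the worst-case factor after $K$ windows, the steps being otherwise arbitrary. Suppose that $m$ and the reciprocal of the independence constant are polynomially bounded in the dimension $n$. For fixed $K$ and $c_1$, the factor is $c_1^{-(1+o(1))(K!\,n)^{1/K}}$. Its limit as $K\to\infty$ is polynomially bounded. If each window contains an orthogonal basis, this limit is $m^{\alpha+o(1)}$ for an explicit $\alpha=\alpha(c_1)$, which equals one exactly when $c_1\ge1/\sqrt2$.

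AMS 2010 *Mathematics Subject Classification.* 90C53, 90C30, 65F05

*Key words and phrases.* Symmetric rank-one method, modified secant conditions, Hessian approximation, lower bounds, Schatten quasi-norm.

## §1. Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

for a smooth function $f$ with gradient $g$, Hessian $H$ and a local minimizer $x_*$. Along iterates $x_{k+1}=x_k+s_k$, the SR1 method approximates $H$ by the symmetric matrices

$$B_{k+1}=B_k+\frac{\widehat r_k\widehat r_k^T}{\widehat r_k^Ts_k},\qquad \widehat r_k=z_k-B_ks_k. \tag{1.2}$$

The ordinary secant condition takes $z_k=y_k=g(x_k+s_k)-g(x_k)$, and a modified condition adds a correction to $y_k$. The usual safeguard requires $|\widehat r_k^Ts_k|\ge c_1\|\widehat r_k\|\|s_k\|$.

Conn et al. [5] proved that $B_k$ converges to the Hessian along convergent iterates whose steps are uniformly linearly independent. Their estimate for old secant equations also underlies the work of Khalfan et al. [7], Byrd et al. [3] and Arguillère [1]. Narushima [9] extended it to a class of secant conditions that includes those of [8, 11, 12]. Suppose that a window of $m$ steps has independence constant $c_2$, and let $\delta$ be the bound in [9] on the errors $\|z_k-H(x_*)s_k\|/\|s_k\|$ in that window. Theorem 3.1 of [9] shows that the matrix $B$ at the end of the window satisfies

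$$\|B-H(x_*)\|\le\frac{\sqrt n}{c_2}\Big(1+\frac2{c_1}\Big)^m\delta. \tag{1.3}$$

To our knowledge, all published bounds of this kind have an exponential factor and use only the last window.

We ask how far (1.3) can be improved when the data have been accurate to $\delta$ during the last $K$ windows. Let $\Gamma_K$ be the smallest factor that is valid for every initial matrix and all admissible steps and data. One might expect earlier windows to be of no help, since one window can already produce an exponentially large error. However, for fixed $K$ and $c_1$, and $\log(m/c_2)=n^{o(1)}$, we prove

$$\log\Gamma_K=(1+o(1))\,(K!\,n)^{1/K}\log(1/c_1). \tag{1.4}$$

Thus a second window lowers the exponent from $n$ to $\sqrt{2n}$, a third lowers it to $\sqrt[3]{6n}$, and no fixed number of windows gives a polynomial factor.

We then show that

$$\lim_{K\to\infty}\Gamma_K\le C(c_1)\frac{\sqrt n}{c_2}(m\log m)^{\alpha},$$

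where $\alpha$ is an explicit number between $\log_2(1/c_1)$ and $1+\log_2(1/c_1)$. For $c_2=1$ and $\log m=n^{o(1)}$, the limit is $m^{\alpha+o(1)}$. As in [5] and [9, Theorem 3.1], no rule for computing the steps is imposed.

Some related ideas should be mentioned. With exact data, (1.2) performs symmetric Gaussian elimination on $B_k-H(x_*)$, and the safeguard is a Euclidean analogue of threshold rook pivoting. Growth under rook pivoting is quasi-polynomial, by the upper bound of Foster [6] and the examples of Shah and Urschel [10]. Those results concern one exact elimination with an entrywise pivot test. Like the examples in [10], ours are built recursively, backwards from the final matrix. Log-determinant potentials are familiar in quasi-Newton theory from Byrd and Nocedal [4].

Section 2 defines $\Gamma_K$. Section 3 proves (1.4), and Section 4 treats large $K$. Section 5 realizes the lower bounds by optimization problems. In particular, for $m\ge(K+1)n$, the exponent in (1.4) is attained by each secant condition treated in [9].

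Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $t_+=\max\{t,0\}$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$. We put $\Psi_p(X)=\sum_i\sigma_i(X)^p$. We use the inequalities of Mirsky and Rotfel'd [2, Chapter IV]:

$$\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\Psi_1(X-Y), \tag{1.5}$$

$$\Psi_p(X+Y)\le\Psi_p(X)+\Psi_p(Y)\qquad(0<p\le1). \tag{1.6}$$

## §2. Modified secant conditions and the amplification factor

Write $g_k=g(x_k)$ and

$$\varepsilon_{i,j}=\max\{\|x_t-x_*\|,\ \|x_t+s_t-x_*\|\mid i\le t\le j\}.$$

The method MSR1 of [9] is (1.2) with

$$z_k=y_k+q_k,\qquad\|q_k\|\le\tau\varepsilon_{k,k}\|s_k\|, \tag{2.1}$$

where $\tau\ge0$ is a constant. Its principal instances are

$$q_k=0,\qquad q_k=\frac{3\eta_k}{s_k^Tu_k}u_k,\qquad q_k=\frac{\eta_k}{s_k^Tu_k}u_k,\qquad q_k=\nu\|g_k\|s_k. \tag{2.2}$$

Here $\eta_k=2(f(x_k)-f(x_k+s_k))+(g_k+g(x_k+s_k))^Ts_k$, the vector $u_k$ is not nearly orthogonal to $s_k$, and $\nu>0$. The last three choices are due to Zhang et al. [12], Wei et al. [11], and Li and Fukushima [8], respectively.

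We recall the hypotheses of [9]. Our $m$ counts the steps in a window, and corresponds to $m+1$ there.

**Assumption.**

A1. *The Hessian is Lipschitz continuous with constant $L$.*

A2. *For some $c_1\in(0,1)$ and all $k$, we have $|\widehat r_k^Ts_k|\ge c_1\|\widehat r_k\|\|s_k\|>0$.*

A3. *The iterates tend to $x_*$.*

A4. *For some $m\ge n$ and $c_2\in(0,1]$, any $m$ consecutive vectors $s_k/\|s_k\|$ include the columns of an $n\times n$ matrix $S$ with $\sigma_n(S)\ge c_2$.*

A *run* of length $T$ consists of symmetric matrices $E_0,\dots,E_T$, unit vectors $d_k,v_k$ and real numbers $\mu_k$ such that, for $0\le k<T$,

$$E_k=E_{k+1}+\mu_kv_kv_k^T,\qquad|v_k^Td_k|\ge c_1,\qquad\|E_{k+1}d_k\|\le1. \tag{2.3}$$

We call $d_k$ the *direction* of step $k$. The $t$th *window* is $W_t=\{(t-1)m,\dots,tm-1\}$. Define

$$\Gamma_K=\sup\|E_{Km}\|,$$

where the supremum is over runs of length $Km$ in which the directions of each window include the columns of an $n\times n$ matrix $S$ with $\sigma_n(S)\ge c_2$. There is no restriction on $E_0$. Deleting the first window shows that $\Gamma_K$ is nonincreasing in $K$.

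**Proposition 2.1.** *Suppose that* A1, A2 *and* A4 *hold and that $L+\tau>0$. Then MSR1 satisfies, for all $k\ge0$ and $K\ge1$,*

$$\|B_{k+Km}-H(x_*)\|\le\Gamma_K\,(L+\tau)\,\varepsilon_{k,k+Km-1}. \tag{2.4}$$

*Proof.* Put $\delta=(L+\tau)\varepsilon_{k,k+Km-1}$. Since $y_j=\int_0^1H(x_j+ts_j)s_j\,dt$, we have $\|z_j-H(x_*)s_j\|\le\delta\|s_j\|$ for $k\le j<k+Km$. Also $B_{j+1}s_j=z_j$. Hence $E_j=(B_j-H(x_*))/\delta$, $d_j=s_j/\|s_j\|$ and $v_j=\widehat r_j/\|\widehat r_j\|$ form a run. □

A step with $\mu_k=0$ is called *idle*. An idle step in the direction $d$ is possible whenever the current matrix $E$ satisfies $\|Ed\|\le1$. In particular, any step can be followed by idle repetitions of its direction.

A *sweep* is a sequence of $n$ steps with orthonormal directions. By inserting repetitions, we see that a run of $K$ sweeps gives a lower bound on $\Gamma_K$ for all $m\ge n$ and $c_2\le1$.

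The following lemma separates the data error from the update.

**Lemma 2.1.** *For each step of a run there are symmetric matrices $F,Z$ such that*

$$E_{k+1}=F+Z,\qquad Fd_k=0,\qquad\Psi_p(Z)\le2\quad(0<p\le1).$$

*Proof.* Write $E_{k+1}d_k=\xi d_k+w$, where $w\perp d_k$ and $\xi^2+\|w\|^2\le1$. Put $Z=\xi d_kd_k^T+wd_k^T+d_kw^T$ and $F=E_{k+1}-Z$. Then $Fd_k=0$, the rank of $Z$ is at most two, and $\Psi_1(Z)=(\xi^2+4\|w\|^2)^{1/2}\le2$. Concavity of $t^p$ gives $\Psi_p(Z)\le2$. □

## §3. Amplification after a fixed number of windows

In this section we put

$$\kappa=\log\frac1{c_1},\qquad C_1=2\kappa+3,\qquad\ell=\log\frac{3m^2}{c_1c_2},$$

and we measure a matrix at the scale $e^h$ by

$$\Phi_h(X)=\tfrac12\log\det(I+e^{-2h}XX^T)=\tfrac12\sum_i\log\big(1+e^{-2h}\sigma_i(X)^2\big).$$

Differentiation in $\sigma_i$ and (1.5) give

$$|\Phi_h(X)-\Phi_h(Y)|\le\tfrac12e^{-h}\Psi_1(X-Y). \tag{3.1}$$

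Consider a run as in the definition of $\Gamma_K$. Let $N_t(h)$ be the number of $k\in W_t$ with $|\mu_k|>e^h$, and define

$$M_{t,0}=N_t,\qquad M_{t,j}(h)=\int_h^\infty M_{t,j-1}(h')\,dh'\quad(j\ge1).$$

These functions are nonnegative and nonincreasing, and $M_{t,1}(h)=\sum_{k\in W_t}(\log|\mu_k|-h)_+$.

The upper bound rests on two facts. Large updates use up the potential $\Phi_h$, and the potential can be large at the end of a window only if that window contained many large updates.

**Lemma 3.1.** *For $h\ge0$ and $1\le t\le K$,*

$$\big|\Phi_h(E_{(t-1)m})-\Phi_h(E_{tm})-M_{t,1}(h)\big|\le C_1N_t(h-\ell)+1. \tag{3.2}$$

*Proof.* Fix $k\in W_t$, let $F$ be as in Lemma 2.1, and put $\theta=e^h$. A symmetric $n\times n$ matrix $X$ satisfies $\Phi_h(X)=\log|\det(X-\mathrm i\theta I)|-nh$. Therefore

$$\Phi_h(F+\mu_kv_kv_k^T)-\Phi_h(F)=\log|1+x\zeta|,$$

where $x=\mu_k/\theta$ and $\zeta=\theta v_k^T(F-\mathrm i\theta I)^{-1}v_k$. We have $|\zeta|\le1$. Since $Fd_k=0$, we also have

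$$\operatorname{Im}\zeta=\theta^2v_k^T(F^2+\theta^2I)^{-1}v_k\ge(v_k^Td_k)^2\ge c_1^2.$$

Taking the imaginary parts of $1+x\zeta$ and of $\bar\zeta(1+x\zeta)$ gives $|1+x\zeta|\ge c_1^2|x|$ and $|1+x\zeta|\ge c_1^2$, respectively. Thus

$$c_1^2\le\frac{|1+x\zeta|}{\max\{1,|x|\}}\le2.$$

By (3.1), adding $Z$ changes each of the two potentials by at most one. Hence

$$\big|\Phi_h(E_k)-\Phi_h(E_{k+1})-(\log|\mu_k|-h)_+\big|\le C_1.$$

If $|\mu_k|\le e^{h-\ell}$, then (3.1) bounds the same expression by $1/m$. Summing over $W_t$ proves (3.2). □

**Lemma 3.2.** *For $h\ge0$ and $1\le t\le K$,*

$$\Phi_{h+\ell}(E_{tm})\le\kappa N_t(h)+1. \tag{3.3}$$

*In particular, $\Gamma_K$ is finite.*

*Proof.* We may take $t=1$. Define the $n\times m$ matrices $D_k=(d_0,\dots,d_{k-1},0,\dots,0)$ and $X_k=E_kD_k$. Then $X_0=0$ and $\|D_k\|\le\sqrt m$. The matrices $X_{k+1}$ and $E_{k+1}D_k$ differ by one column of norm at most one.

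If $|\mu_k|\le e^h$, put $P_k=I$ and use

$$E_{k+1}D_k=X_k-\mu_kv_kv_k^TD_k.$$

Otherwise put $P_k=I-v_kd_k^T/(d_k^Tv_k)$. Since $P_kv_k=0$, we have $P_kE_k=P_kE_{k+1}$, and so

$$E_{k+1}D_k=P_kX_k+\frac{v_k(E_{k+1}d_k)^TD_k}{d_k^Tv_k}.$$

In both cases,

$$\Psi_1(X_{k+1}-P_kX_k)\le2\sqrt m\,e^h/c_1. \tag{3.4}$$

In the second case $\|P_k\|\le1/c_1$, and all other singular values of $P_k$ are at most one. Every exterior power of $P_k$ therefore has norm at most $1/c_1$. The identity $\det(I+XX^T)=\sum_j\|\wedge^jX\|_F^2$, in which $\|\cdot\|_F$ is the Frobenius norm, now gives $\Phi_{h'}(P_kX)\le\Phi_{h'}(X)+\kappa$ for all $X$ and $h'$.

Take $h'=h+\log(3m^2/c_1)$. From (3.1) and (3.4) we obtain $\Phi_{h'}(X_m)\le\kappa N_1(h)+1$. Since $D_mD_m^T\succeq c_2^2I$,

$$\Phi_{h+\ell}(E_m)=\Phi_{h'}(c_2E_m)\le\Phi_{h'}(X_m).$$

This proves (3.3). Finiteness follows from $\Phi_h(E)\ge\log\|E\|-h$ and $N_t\le m$. □

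We next construct the extremal runs. One eigenvalue of size $\gamma^j$ survives a sweep by consuming eigenvalues of sizes about $\gamma,\gamma^2,\dots,\gamma^j$, each of which must itself have survived the preceding sweep.

**Lemma 3.3.** *Let $1<\gamma<1/c_1$. There is an integer $r\ge1$, depending only on $\gamma$ and $c_1$, with the following property. If $K,j\ge0$ are integers and $n\ge\binom{j+Kr}{K}$, then every matrix $\lambda e_0e_0^T$ with $\|e_0\|=1$ and $|\lambda|\le\gamma^j$ is the last matrix of a run of $K$ sweeps.*

*Proof.* Put $\beta=(\gamma^{-2}-c_1^2)^{1/2}\in(0,1)$, and choose $r$ with $\gamma^{r-1}\ge\gamma^2/(\beta(\gamma-1))$. We use induction on $K$. The case $K=0$ is trivial, so let $K\ge1$. Then $n\ge j+1$, and we can extend $e_0$ to an orthonormal family $e_0,\dots,e_j$.

We build the last sweep backwards from $A_0=\lambda e_0e_0^T$. Let $1\le i\le j$, and suppose that $A_{i-1}$ has range in $V=\operatorname{span}\{e_0,\dots,e_{i-1}\}$. Put $w=A_{i-1}e_0$. There is a unit vector $u\in V$ with

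$$|u^Te_0|\ge\beta,\qquad|u^Tw|\ge\sqrt{1-\beta^2}\,\|w\|.$$

Indeed, take $u=e_0$ if $w=0$, and otherwise rotate $w/\|w\|$ towards $\pm e_0$ through an angle of at most $\arcsin\beta$. Define

$$v=c_1e_i+\sqrt{1-c_1^2}\,u,\qquad\mu=-\frac{u^Tw}{u^Te_0},\qquad A_i=A_{i-1}+\mu vv^T.$$

Since $A_{i-1}e_i=0$, the passage from $A_i$ to $A_{i-1}$ is a step in the direction $e_i$. Moreover $|\mu|\le\|w\|/\beta$ and $A_ie_0=w-(v^Tw)v$. Hence

$$\|A_ie_0\|^2\le\{1-(1-c_1^2)(1-\beta^2)\}\|w\|^2\le\gamma^{-2}\|w\|^2.$$

It follows that $\|A_ie_0\|\le\gamma^{j-i}$ for all $i$, and in particular $\|A_je_0\|\le1$. We thus obtain a sweep from $A_j$ to $A_0$. It consists of an idle step along $e_0$, the steps along $e_j,\dots,e_1$, and idle steps along an orthonormal basis of the orthogonal complement.

The matrix $A_j$ is a sum of $j+1$ terms of rank at most one, and the term with index $i\in\{0,\dots,j\}$ has norm at most $\gamma^{j+1-i}/\beta$. Discarding the first $i$ terms gives

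$$\sigma_{i+1}(A_j)\le\sum_{l\ge i}\gamma^{j+1-l}/\beta\le\gamma^{j+r-1-i}\qquad(0\le i\le j).$$

Place the corresponding $j+1$ orthonormal eigenvectors in mutually orthogonal subspaces of dimensions $\binom{j+Kr-1-i}{K-1}$. This is possible because

$$\sum_{i=0}^j\binom{j+Kr-1-i}{K-1}\le\binom{j+Kr}{K}\le n.$$

By induction, each term of the spectral decomposition of $A_j$ is reached by $K-1$ sweeps in its own subspace. Use the zero matrix and idle sweeps on the remaining subspace. Taking direct sums, and performing all the $t$th sweeps before any $(t+1)$st sweep, we obtain $K-1$ sweeps in $\mathbb R^n$ that end at $A_j$. □

These lemmas give our first theorem.

**Theorem 3.1.** *Fix $c_1\in(0,1)$ and $K\ge1$. Let $n\to\infty$, where $m\ge n$ and $c_2\in(0,1]$ may depend on $n$ and $\log(m/c_2)=n^{o(1)}$. Then*

$$\log\Gamma_K=(1+o(1))\,(K!\,n)^{1/K}\log(1/c_1).$$

*Proof.* For the lower bound, apply Lemma 3.3 with $j=\lfloor(K!\,n)^{1/K}\rfloor-Kr$. This gives $\Gamma_K\ge\gamma^j$ for large $n$, and $\gamma$ can be taken arbitrarily close to $1/c_1$.

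For the upper bound, note that $\ell\to\infty$ and $\ell=n^{o(1)}$. All estimates below are uniform over the runs.

We first show that a window has at most $(1+o(1))n$ large updates (compare [7, Lemma 3.2]). For an $n\times n$ matrix $E$ and $h\ge0$,

$$0\le\Phi_{h+\ell}(E)-\Phi_{h+2\ell}(E)\le n\ell.$$

Subtracting (3.2) at the level $h+2\ell$ from (3.2) at the level $h+\ell$ therefore gives

$$\ell N_t(h+2\ell)\le M_{t,1}(h+\ell)-M_{t,1}(h+2\ell)\le n\ell+2C_1N_t(h)+2.$$

For large $n$ we have $2C_1/\ell\le1/e$. Iterate the last inequality $\lceil\ell\rceil$ times, starting from $N_t(0)\le m$. With $h_0=2\ell\lceil\ell\rceil$, we obtain

$$N_t(h_0)\le n':=\frac{n+1}{1-2C_1/\ell}+1=(1+o(1))n\qquad(1\le t\le K). \tag{3.5}$$

Next we link consecutive windows. For $t\ge2$ and $h\ge0$, Lemmas 3.1 and 3.2 imply

$$M_{t,1}(h)\le\ell N_t(h)+M_{t,1}(h+\ell)\le\kappa N_{t-1}(h)+(\ell+C_1)N_t(h)+2.$$

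The left side vanishes if $N_t(h)=0$, so the final $2$ may be replaced by $2N_t(h)$. Put $\omega=\ell+C_1+2$. Repeated integration yields

$$M_{t,j}(h)\le\kappa M_{t-1,j-1}(h)+\omega M_{t,j-1}(h)\qquad(t\ge2,\ j\ge1,\ h\ge0). \tag{3.6}$$

Since $\kappa\le\omega$, (3.5) and induction on $j$ give $M_{t,j}(h_0)\le(2\omega)^jn'$ for $0\le j<t\le K$. Put $h_1=h_0+\omega^{K+1}=n^{o(1)}$. For $1\le j<K$, monotonicity gives

$$\omega M_{j+1,j-1}(h_1)\le\omega^{-K}M_{j+1,j}(h_0)\le2^Kn'/\omega=o(n).$$

Thus (3.6) implies $M_{j+1,j}(h_1)\le\kappa M_{j,j-1}(h_1)+o(n)$. Starting from (3.5), we conclude that

$$M_{K,K-1}(h_1)\le\kappa^{K-1}n+o(n). \tag{3.7}$$

Finally, suppose $E_{Km}\ne0$ and put $G=\log\|E_{Km}\|-\ell-1$. Lemma 3.2 gives $(G-h)_+\le\kappa N_K(h)$ for $h\ge0$. Integrating $K-1$ times and using (3.7), we find

$$\frac{(G-h_1)_+^K}{K!}\le\kappa^Kn+o(n).$$

Since $\ell+h_1=n^{o(1)}$, the upper bound follows. □

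## §4. Amplification after many windows

For large $K$ a different mechanism dominates: one update can merge two eigenvalues of opposite signs into a larger one. The possible merges are described by the set

$$\mathcal R=\{(a,b)\in(0,1)^2\mid ab\ge c_1^2(1+a-b)\}.$$

Let $\alpha=\alpha(c_1)$ be the smallest positive number such that

$$a^{1/\alpha}+b^{1/\alpha}\ge1\qquad\text{for all }(a,b)\in\mathcal R. \tag{4.1}$$

**Lemma 4.1.** *The number $\alpha$ exists and satisfies*

$$\max\{1,\log_2(1/c_1)\}\le\alpha\le1+\log_2(1/c_1).$$

*Moreover, $\alpha=1$ if and only if $c_1\ge1/\sqrt2$.*

*Proof.* Put $\alpha_0=1+\log_2(1/c_1)$. Suppose that $a^{1/\alpha_0}+b^{1/\alpha_0}<1$, and let $x=1-b^{1/\alpha_0}\le1-b$. Then

$$ab<\{x(1-x)\}^{\alpha_0}\le4^{1-\alpha_0}x\le c_1^2(1-b),$$

so $(a,b)\notin\mathcal R$. Hence $\alpha_0$ satisfies (4.1). On the other hand, the pair $(c_1,c_1)\in\mathcal R$ excludes all numbers below $\log_2(1/c_1)$. By continuity, a smallest number satisfying (4.1) exists.

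For $b$ near one, $\mathcal R$ contains the pair with $a=c_1^2(1-b)/(b-c_1^2)$. As $b\to1$, this pair eventually satisfies $a^p+b^p<1$ for any given $p>1$, and also for $p=1$ if $c_1^2<1/2$. Thus $\alpha\ge1$, with strict inequality if $c_1^2<1/2$. If $c_1^2\ge1/2$, then $a+b<1$ implies $ab<a<c_1^2(1+a-b)$, and hence $\alpha=1$. □

The next lemma shows that this two-dimensional condition controls the update in every dimension. The comparison of a set with an interval in its proof is the classical device of the Markov moment problem.

**Lemma 4.2.** *Let $F$ be symmetric, and let $d,v$ be unit vectors with $Fd=0$ and $|v^Td|\ge c_1$. For all real $\mu$ and $0<p\le1/\alpha$,*

$$\Psi_p(F+\mu vv^T)-\Psi_p(F)\ge(1-p\alpha)(c_1^2|\mu|)^p. \tag{4.2}$$

*Proof.* By a change of sign and continuity, we may assume that $\mu>0$ and $\ker F=\operatorname{span}\{d\}$. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $F$ and $F+\mu vv^T$ in increasing order, with $\lambda_l=0$. They interlace: $\lambda_i\le\lambda_i'\le\lambda_{i+1}$. The trace and the determinant give

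$$\sum_i(\lambda_i'-\lambda_i)=\mu,\qquad\lambda_l'\prod_{i\ne l}\frac{\lambda_i'}{\lambda_i}=\mu(v^Td)^2. \tag{4.3}$$

In particular, no $\lambda_i'$ is zero.

We begin with the nonnegative eigenvalues. Put $a_l=\lambda_l'$, $a_i=a_{i-1}\lambda_i'/\lambda_i$ for $i>l$, and $a=a_n$. Interlacing and induction give $a_{i-1}\le\lambda_{i-1}'\le\lambda_i$. Hence $a_i^q-a_{i-1}^q\le(\lambda_i')^q-\lambda_i^q$ for every $q>0$, and

$$\sum_{i\ge l}\{(\lambda_i')^q-\lambda_i^q\}\ge a^q. \tag{4.4}$$

For the negative eigenvalues, let $J\subset(0,\infty)$ be the union of the nonoverlapping intervals $[|\lambda_i'|,|\lambda_i|]$, $i<l$. If $J$ has measure zero, then $a\ge c_1^2\mu$ by (4.3), and (4.4) proves the lemma.

Otherwise there is an interval $[b,b']\subset(0,\infty)$ over which $dt$ and $dt/t$ have the same integrals as over $J$. Both sides of (4.2) are homogeneous of degree $p$ in $(F,\mu)$, so we may assume $b'=1$. Then

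$$\sum_{i<l}(\lambda_i'-\lambda_i)=1-b,\qquad\prod_{i<l}\frac{\lambda_i'}{\lambda_i}=b.$$

From (4.3), and (4.4) with $q=1$, we obtain

$$ab\ge c_1^2\mu\ge c_1^2(1+a-b). \tag{4.5}$$

Let $\varphi$ be the affine function that agrees with $t^p$ at $b$ and $1$. Since $p\le1$, the function $(t^p-\varphi(t))/t$ is nonnegative on $[b,1]$ and nonpositive elsewhere on $(0,\infty)$. The integrals of $\varphi(t)/t$ over $J$ and $[b,1]$ coincide. Therefore

$$\sum_{i<l}(|\lambda_i|^p-|\lambda_i'|^p)=p\int_Jt^{p-1}dt\le p\int_b^1t^{p-1}dt=1-b^p.$$

Together with (4.4), this shows that the left side of (4.2) is at least $a^p+b^p-1$.

By (4.5), it remains to prove $a^p+b^p-1\ge(1-p\alpha)(ab)^p$. If $a\ge1$, this follows from $(a^p-1)(1-b^p)\ge0$. If $a<1$, then $(a,b)\in\mathcal R$. With $x=\min\{a,b\}$ and $y=\max\{a,b\}$, concavity gives

$$1\le(x^{1/\alpha}+y^{1/\alpha})^{p\alpha}\le y^p+p\alpha\,y^{p-1/\alpha}x^{1/\alpha}\le y^p+p\alpha\,x^p.$$

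Thus $a^p+b^p-1\ge(1-p\alpha)x^p\ge(1-p\alpha)(ab)^p$. □

Lemmas 2.1 and 4.2 and (1.6) show that, for $0<p\le1/\alpha$, every step of a run satisfies

$$\Psi_p(E_{k+1})+\rho|\mu_k|^p\le\Psi_p(E_k)+4,\qquad\rho=(1-p\alpha)c_1^{2p}. \tag{4.6}$$

We now give the matching construction.

**Lemma 4.3.** *Let $0<\alpha'<\alpha$. There is a constant $C_2$, depending only on $c_1$ and $\alpha'$, such that the following hold for every real $Q\ge1$.*

(i) *If $n\ge Q$, one sweep leads from some matrix of norm at most one to a matrix of norm at least $Q^{\alpha'}/C_2$.*

(ii) *If $n\ge C_2(1+\log Q)$, a run of length at most $2Q$ leads from the zero matrix to a matrix of norm at least $Q^{\alpha'}/C_2$.*

*Proof.* Put $p=1/\alpha'$. Choose $(a,b)\in\mathcal R$ with $a^p+b^p<1$, and let $x=\min\{a,b\}$.

We work backwards. Suppose that the current matrix has a unit eigenvector $e$ with eigenvalue $\lambda\ne0$, and a unit null vector $d$. Choose a unit vector $v\in\operatorname{span}\{e,d\}$ with

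$$(v^Td)^2=\frac{ab}{1+a-b}\in[c_1^2,1],$$

and add $-\lambda(1+a-b)vv^T$. This reverses a step in the direction $d$. On $\operatorname{span}\{e,d\}$ the new matrix has trace $(b-a)\lambda$ and determinant $-ab\lambda^2$. Thus $\lambda$ has been split into $-a\lambda$ and $b\lambda$, and nothing changes on the orthogonal complement.

Start from $xQ^{\alpha'}e_0e_0^T$ with $\|e_0\|=1$, and keep splitting the eigenvalues of modulus greater than one. This produces a binary tree of depth $D=O(1+\log Q)$. Each leaf has modulus in $[x,1]$, and the $p$th powers of these moduli sum to at most $x^pQ$. Hence there are at most $Q$ leaves.

For (i), take each new $d$ orthogonal to $e_0$ and to all directions already used. The fully split matrix has norm at most one. Idle steps at this matrix, along $e_0$ and the unused dimensions, complete the sweep.

For (ii), traverse the tree depth first. On reaching a leaf with eigenpair $(\lambda,e)$, subtract $\lambda ee^T$. This reverses a step in the direction $e$, because $|\lambda|\le1$. The rank never exceeds $D+1$, so dimension $D+1$ suffices. We reach the zero matrix after at most $2Q$ steps. □

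The first consequence needs no independence of the steps.

**Theorem 4.1.** *In every dimension, a run with $\|E_0\|\le1$ satisfies $\|E_T\|\le2+(6T)^\alpha$. No bound $O(T^{\alpha'})$ with $\alpha'<\alpha$ holds uniformly in the dimension.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of all $d_k$ and $v_k$. The matrices $\Pi E_k\Pi$ form a run, and $\Psi_{1/\alpha}(\Pi E_0\Pi)\le2T$. By (4.6), $\|\Pi E_T\Pi\|\le(6T)^\alpha$. Also $E_T-\Pi E_T\Pi=E_0-\Pi E_0\Pi$ has norm at most two. The last assertion follows from Lemma 4.3(i) with $n=Q=T$. □

With independent steps, the influence of the initial matrix decays and the growth stops.

**Theorem 4.2.** *Fix $c_1\in(0,1)$. Let $m\ge\max\{n,4\}$, and put*

$$\chi=\frac{\sqrt{1+(n-1)(1-c_2^2)}}{c_2}\le\frac{\sqrt n}{c_2}.$$

(i) *There is a constant $C$, depending only on $c_1$, such that $\lim_{K\to\infty}\Gamma_K\le C\chi(m\log m)^\alpha$.*

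(ii) *For $0<\alpha'<\alpha$ there is a constant $C'$, depending only on $c_1$ and $\alpha'$, such that $\Gamma_K\ge m^{\alpha'}/C'$ for all $K$ whenever $n\ge C'\log m$.*

(iii) *If $c_2=1$, $\log m=n^{o(1)}$ and $K\ge n^\vartheta$ for a fixed $\vartheta>0$, then $\Gamma_K=m^{\alpha+o(1)}$ as $n\to\infty$, uniformly in such $K$.*

*Proof.* Let $S$ be the matrix of independent directions in $W_t$. Its squared singular values sum to $n$, so $\|S\|\le c_2\chi$. Each column $d_j$ of $S$ satisfies

$$E_{tm}d_j=E_{j+1}d_j-\sum_{j<k<tm}\mu_kv_k(v_k^Td_j).$$

Hence $E_{tm}S=Y-\sum_{k\in W_t}\mu_kv_kw_k^T$, where the columns of $Y$ have norm at most one and $w_k$ is $S^Tv_k$ with some entries replaced by zero. By (1.6) and $c_2\chi\ge1$,

$$\Psi_p(E_{tm})\le c_2^{-p}\Psi_p(E_{tm}S)\le\chi^p\Big(n+\sum_{k\in W_t}|\mu_k|^p\Big)\qquad(0<p\le1).$$

Take $1/p=\alpha+1/\log m$, so that $\rho=c_1^{2p}/(1+\alpha\log m)$. Summing (4.6) over $W_t$ and using the last inequality, we obtain

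$$(1+\rho\chi^{-p})\Psi_p(E_{tm})\le\Psi_p(E_{(t-1)m})+5m.$$

Consequently, for $K\ge K_0\ge1$,

$$\Gamma_K^p\le(1+\rho\chi^{-p})^{-(K-K_0)}\,n\Gamma_{K_0}^p+\frac{5m\chi^p}{\rho}. \tag{4.7}$$

Since $\Gamma_{K_0}$ is finite and $(5m/\rho)^{1/p}\le C(m\log m)^\alpha$, assertion (i) follows.

For (ii), apply Lemma 4.3 with $Q=m/4$. If $m<2n$, use the sweep in part (i) of the lemma. If $m\ge2n$, use the run in part (ii), which has at most $m/2\le m-n$ steps. In either case the initial matrix has norm at most one. We may therefore precede the run by idle steps that cycle through an orthonormal basis, up to total length $Km$. Every window then contains an orthonormal basis.

For (iii), we have $\chi=1$ and $\rho=n^{-o(1)}$. Fix $K_0>1/\vartheta$. Theorem 3.1 gives $\log(n\Gamma_{K_0}^p)=O(n^{1/K_0})$, whereas $(K-K_0)\log(1+\rho)\ge n^{\vartheta-o(1)}$. The first term on the right of (4.7) thus tends to zero, which gives the upper bound. The lower bound follows from (ii). □

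## §5. Examples of MSR1 sequences

We now turn runs into sequences generated by MSR1. Assumption A2 excludes idle steps, so we first remove them. For each idle step take $v_k=d_k$ and a tiny $\mu_k\ne0$. Keep $E_T$, recompute the earlier matrices from (2.3), and divide all the matrices and all $\mu_k$ by a number slightly greater than one. The result is a run with the same directions and an arbitrarily small change in $E_T$.

Let $\delta>0$, and let each $s_k$ be a nonzero multiple of $d_k$. Then

$$B_k=I+\delta E_k,\qquad z_k=s_k+\delta E_{k+1}s_k \tag{5.1}$$

give $\widehat r_k=-\delta\mu_k(v_k^Ts_k)v_k\neq0$. Hence they satisfy (1.2) and A2.

**Theorem 5.1.** *Let $f(x)=\|x\|^2/2$, so that $L=0$, and let $\tau>0$. For every run of length $T$ and every $\vartheta<1$, there is an MSR1 sequence satisfying* A1–A3 *whose first $T$ steps have the directions of the run, and*

$$\|B_T-H(x_*)\|\ge\vartheta\|E_T\|(L+\tau)\varepsilon_{0,T-1}.$$

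*The lower bounds of Theorems* 3.1 *and* 4.2(ii) *are attained in this way by sequences that also satisfy* A4 *with $c_2=1$, provided that $m\ge(K+1)n$ and $m\ge4n$, respectively.*

*Proof.* Take $\|x_0\|=1$, a number $\delta<\tau$ close to $\tau$, and very short steps. Then $\varepsilon_{k,k}$ is close to one for $k<T$, so (5.1) satisfies (2.1) and the stated inequality.

From iteration $T$ on, cycle through an orthonormal eigenbasis of $B_T$, using nonzero steps such that $x_k\to0$. Take $q_k=\nu_ks_k$, with $\nu_k\in[0,\tau\varepsilon_{k,k}]$ chosen so that $\widehat r_k\ne0$. Then $\widehat r_k$ is parallel to $s_k$ and the basis remains an eigenbasis. Thus A2 and A3 hold.

For Theorem 3.1, repeat directions so that $T=Km$ and the basis of the $t$th sweep appears at the $n$ indices starting from $t(m-n)$. An orthonormal basis then starts at each of the indices

$$m-n,\ 2(m-n),\ \dots,\ K(m-n),\ Km,\ Km+1,\ \dots.$$

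The gaps are at most $m-n$, so A4 holds.

For Theorem 4.2(ii), a stretch of at most $m/2$ steps lies between two stretches of cyclic orthonormal directions. Any $m$ consecutive steps contain at least $m/4\ge n$ consecutive steps from one of the latter. □

The corrections $q_k$ in these examples are artificial. The next theorem shows that fixing one of the formulas (2.2) costs only a polynomial factor.

**Theorem 5.2.** *Fix one of the conditions* (2.2), *and put $\nu=0$ for the first three. For every run of length $T\ge1$, there are a strongly convex $C^\infty$ function satisfying* A1 *and $T$ iterations with this condition, having directions $\pm d_k$ and satisfying* A2 *and* (2.1), *such that*

$$\|B_T-H(x_*)\|\ge\frac{\|E_T\|}{CT^7}(L+\tau)\varepsilon_{0,T-1}.$$

*The constant $C$ depends only on $\nu$.*

*Proof.* Remove the idle steps as above. For small $\delta>0$, take $\|x_0\|=\delta$ and $s_k=\pm\delta d_k$, with the sign chosen so that $x_k^Ts_k\ge0$. Then $\|x_k\|\le2T\delta$ and $\|x_{k+1}\|^2\ge\|x_k\|^2+\delta^2$. Hence $\|x_{k+1}\|-\|x_k\|\ge\delta/(4T)$. The closed balls of radius $\varrho=\delta/(10T)$ about $x_0,\dots,x_T$ are therefore disjoint and do not contain $0$.

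Let $\psi$ be a smooth radial function, supported in the unit ball and equal to one near the origin. Its first three derivatives can be bounded independently of $n$. Put

$$f(x)=\frac12\|x\|^2+\sum_{k=0}^T\psi\Big(\frac{x-x_k}{\varrho}\Big)\{a_k+b_k^T(x-x_k)\},$$

where $a_0=0$, $b_0=0$ and

$$b_{k+1}=b_k+\delta E_{k+1}s_k-\nu\|x_k+b_k\|s_k,\qquad a_{k+1}=a_k+\tfrac12(b_k+b_{k+1})^Ts_k.$$

Then $g_k=x_k+b_k$ and $\eta_k=0$. Thus the chosen condition produces exactly the vectors $z_k$ in (5.1).

For small $\delta$, induction gives $\|b_k\|\le k(1+3\nu T)\delta^2\le\delta$, and hence $|a_k|=O(T^3\delta^3)$. The second derivative of the sum in $f$ is therefore $O(T^5\delta)$, and its third derivative is $O(T^6)$. So $L=O(T^6)$, and $\|H(x)-I\|\le1/2$ everywhere for small $\delta$. We have $x_*=0$ and $H(x_*)=I$, and (2.1) holds with $\tau=2\nu$. Since $\varepsilon_{0,T-1}\le2T\delta$ and $B_T-I=\delta E_T$, the theorem follows. □

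In the setting of Theorem 3.1 we have $\log T=n^{o(1)}$ for $T=Km$. Therefore every condition in (2.2) has the same worst-case exponent $(K!\,n)^{1/K}$. For $m\ge(K+1)n$, the examples can be arranged as in Theorem 5.1 to satisfy A4 throughout these $T$ iterations.

Finally we consider the trust region algorithm TRMSR1 of [9]. It may use any step of length $\Delta_k$ whose predicted reduction is at least $\bar\sigma\|g_k\|\Delta_k$, where $\bar\sigma$ is the parameter called $\sigma_1$ there. If the actual reduction exceeds $3/4$ of the predicted one, it accepts such a step and multiplies $\Delta_k$ by $\tau_2>1$.

**Proposition 5.1.** *Fix $K\ge1$, $\tau>0$ and an angle $\phi$ with $\sin\phi>\bar\sigma$ and $\cos\phi>c_1$. For $f(x)=\|x\|^2/2$ and suitable $q_k$ satisfying* (2.1), *there are $Kn$ admissible iterations of TRMSR1 that satisfy* A2 *and, as $n\to\infty$,*

$$\|B_{Kn}-H(x_*)\|\ge\Big(\frac{\cos\phi}{c_1}\Big)^{(1-o(1))(K!\,n)^{1/K}}\tau\varepsilon_{0,Kn-1}.$$

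*Each of their $K$ windows of length $n$ has independence constant at least $\cos\phi/(2\sqrt n)$.*

*Proof.* Let $e$ be a unit vector. Take the runs of Lemma 3.3 in $e^\perp$, with $c_1/\cos\phi$ in place of $c_1$, and extend their matrices by zero. Replace each direction $d_k$ by $d_k\cos\phi+e\sin\phi$, and add an idle step along $e$ to each sweep. This gives a run with constant $c_1$. In suitable orthonormal coordinates, the directions of each window form the matrix

$$\begin{pmatrix}\cos\phi\,I&0\\ \sin\phi\,\mathbf 1^T&1\end{pmatrix},$$

where $\mathbf 1$ is the vector of ones. Its inverse has norm at most $2\sqrt n/\cos\phi$.

Remove the idle steps, and use (5.1) with $\delta=\tau/2$, $x_0=-e$ and steps of length $\Delta_k=\tau_2^k\Delta_0$ along the new directions. As $\Delta_0\to0$, we have $g_k\to-e$. The actual and predicted reductions, divided by $\Delta_k$, then have a common limit, which is at least $\sin\phi$. For small $\Delta_0$, all the steps are therefore admissible and accepted, the radii are as stated, and (2.1) holds. The estimate follows as in the lower bound of Theorem 3.1. □

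## §6. Concluding remarks

Under the conditions of Theorem 3.1, the exponential factor in the Hessian error bound of [5, 9] can be reduced to $c_1^{-(1+o(1))(K!\,n)^{1/K}}$ by using $K$ windows, and no further. With many windows it becomes polynomial, and for $c_2=1$ its exponent in $m$ is exactly $\alpha(c_1)$. Since (2.4) involves the largest data error over all $K$ windows, the gain is greatest when these errors decrease slowly.

Several questions remain open. We have not determined $\Gamma_K$ when $K\to\infty$ with $K=n^{o(1)}$, nor whether the factor $\chi$ is necessary. The exact exponent $\alpha$ is established for the class (2.1), and not for each formula in (2.2) separately. Our examples use freely chosen steps or inexact trust region steps, so smaller factors may hold for unit quasi-Newton steps or exact solutions of the subproblem.

## References

[1] S. Arguillère, Approximation of sequences of symmetric matrices with the symmetric rank-one algorithm and applications, *SIAM Journal on Matrix Analysis and Applications*, **36** (2015), 329–347.

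[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] R.H. Byrd, H.F. Khalfan and R.B. Schnabel, Analysis of a symmetric rank-one trust region method, *SIAM Journal on Optimization*, **6** (1996), 1025–1039.

[4] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis*, **26** (1989), 727–739.

[5] A.R. Conn, N.I.M. Gould and Ph.L. Toint, Convergence of quasi-Newton matrices generated by the symmetric rank one update, *Mathematical Programming*, **50** (1991), 177–195.

[6] L.V. Foster, The growth factor and efficiency of Gaussian elimination with rook pivoting, *Journal of Computational and Applied Mathematics*, **86** (1997), 177–194.

[7] H.F. Khalfan, R.H. Byrd and R.B. Schnabel, A theoretical and experimental study of the symmetric rank-one update, *SIAM Journal on Optimization*, **3** (1993), 1–24.

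[8] D.H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *Journal of Computational and Applied Mathematics*, **129** (2001), 15–35.

[9] Y. Narushima, Symmetric rank-one method based on some modified secant conditions for unconstrained optimization, *SUT Journal of Mathematics*, **47** (2011), 25–43.

[10] R. Shah and J. Urschel, Entry growth in Gaussian elimination, preprint, arXiv:2608.19189, 2026.

[11] Z. Wei, G. Li and L. Qi, New quasi-Newton methods for unconstrained optimization problems, *Applied Mathematics and Computation*, **175** (2006), 1156–1188.

[12] J.Z. Zhang, N.Y. Deng and L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *Journal of Optimization Theory and Applications*, **102** (1999), 147–167.
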